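\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tnabla}{\widetilde{\nabla}}
\newcommand{\PC}{\mathcal{P}_{\mathcal C}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ Relaxed Incremental Proximal Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many row-action methods in tomography are instances of two relaxed
incremental proximal gradient methods due to Andersen and Hansen.
Their convergence rests on an estimate of the progress made during one
cycle. In this paper, we derive the estimate for both methods at once
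from an elementary inequality that holds for subgradient steps and
proximal steps alike, and whose error terms telescope. The proof uses
the original assumptions, and it gives a simpler constant that is never
larger than the one obtained in the original proof and is optimal for
relaxation parameters $\rho\ge 1$. We also show that the smaller
constant printed for one of the methods is valid when $\rho\ge 1/m$,
where $m$ is the number of components, and fails when $\rho\le 5/(8m)$.

\bigskip
\noindent
\textbf{Keywords}\quad Incremental methods, proximal methods,
relaxation, convergence analysis
\end{abstract}

\section{Introduction}

Reconstruction problems in tomography are often so large that it pays
to process the data one row or one block at a time. The classical
method of this kind is Kaczmarz's method, or ART \cite{GBH:70,Kac:37},
which is normally run with a relaxation parameter. Andersen and Hansen
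\cite{AnH:14} showed that ART and its damped, robust, and regularized
variants arise from two relaxed incremental proximal gradient methods,
R-IPG1 and R-IPG2. Their main theoretical result is a bound on the
change, over one cycle, in the squared distance to a feasible point,
together with the convergence statements that follow from it
\cite[Propositions~1 and~2]{AnH:14}.

Bounds of this type were developed by Nedi\'c and Bertsekas
\cite{NeB:01} for incremental subgradient methods, and Bertsekas
\cite{Ber:11,Ber:15} extended them to unrelaxed combinations of
subgradient and proximal steps. Later work has treated Hadamard spaces
\cite{Bac:14}, weakly convex functions \cite{LZSL:19}, and the last
iterate \cite{CaD:24}. The only proof for the relaxed methods that we
know of is the one in \cite{AnH:14}. It requires one calculation for
each method, and it controls the interaction of the two subgradients
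with the relaxation parameter through an auxiliary maximization problem
with two regimes.

Our aim is to show that this interaction need not be estimated at all.
We make two contributions: (i) we give one short proof for both
methods, in which the order of the two steps is immaterial and
relaxation enters only after the steps have been added, and (ii) we
improve the constant and correct its published form. The ingredients
have well-known precedents. Measuring all function values from the
start of the cycle, and collecting the errors into a square, is the
approach of \cite{NeB:01}. That subgradient and proximal steps obey a
common one-step bound is familiar from model-based stochastic
optimization; see Asi and Duchi \cite[Lemma~3.4]{AsD:19} and Davis and
Drusvyatskiy \cite{DaD:19}. Our Lemma~\ref{lem-step} combines these two
ideas in a form that telescopes. No result from these papers is used in
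the proofs.

Section~\ref{sec-framework} states the problem and proves the
inequality for a single step, and Section~\ref{sec-relaxed} completes
the convergence proof. In Section~\ref{sec-constants}, we compare the
result with the statement in \cite{AnH:14}, and
Section~\ref{sec-conclusions} contains our conclusions.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\PC$
for the projection on a closed convex set $\mathcal C$, and
$\tnabla\phi(x)$ for the element of the subdifferential
$\partial\phi(x)$ that an algorithm uses. References to \cite{AnH:14}
are to the arXiv version.

\section{The Optimization Framework}
\label{sec-framework}

We consider the problem
\begin{equation}\label{e-problem}
  \begin{array}{ll}
    \mbox{minimize} & f(x)\equiv\sum_{i=1}^m f_i(x), \qquad f_i=g_i+h_i,\\[1mm]
    \mbox{subject to} & x\in\mathcal C,
  \end{array}
\end{equation}
where $g_i,h_i:\reals^n\to\reals$ are convex and $\mathcal C$ is
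nonempty, closed, and convex. The infimum, which need not be attained,
is denoted by $f^\star$.

\subsection{Subgradient Steps and Proximal Steps}

Let $\phi:\reals^n\to\reals$ be convex and let $t>0$. A
\emph{step for $\phi$} is a move from $u$ to
\begin{equation}\label{e-step}
  u^+=u-ts,\qquad s\in\partial\phi(p),\qquad p\in\{u,u^+\}.
\end{equation}
The choice $p=u$ is a subgradient step. The choice $p=u^+$ is the
optimality condition for the proximal step
\[
  u^+=\prox_{t\phi}(u)\equiv
  \argmin_{v}\bigl\{t\phi(v)+\tfrac12\|v-u\|^2\bigr\}.
\]

\subsection{An Inequality for a Single Step}

In the following lemma, $a$ will be the first iterate of a cycle, and
$r$ will be a bound on the distance from $a$ to the point where the
step begins.

\begin{lemma}\label{lem-step}
Consider a step \eqref{e-step} with $\|s\|\le c$, and suppose that
$a\in\reals^n$ and $r\ge0$ satisfy
\begin{equation}\label{e-anchor}
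  \phi(a)-\phi(p)\le c\,\bigl(r+\|p-u\|\bigr).
\end{equation}
Then, for all $y\in\reals^n$,
\begin{equation}\label{e-one-step}
  \|u^+-y\|^2-\|u-y\|^2+2t\bigl(\phi(a)-\phi(y)\bigr)\le (r+tc)^2-r^2 .
\end{equation}
\end{lemma}
\begin{proof}
As a function of $y$, the left-hand side is $2t(s^Ty-\phi(y))$ plus a
constant. Since $s\in\partial\phi(p)$, it is largest at $y=p$. With
$e=\|p-u\|$ we have $\|u^+-p\|=t\|s\|-e\le tc-e$, so the value at $y=p$
is at most
\[
  (tc-e)^2-e^2+2tc\,(r+e)=(r+tc)^2-r^2. \qedhere
\]
\end{proof}

\section{Relaxed Incremental Proximal Gradient Methods}
\label{sec-relaxed}

\subsection{The R-IPG1 and R-IPG2 Methods}

Given a relaxation parameter $\rho>0$, step sizes $t_k>0$, and the
cyclic order $i_k=(k\bmod m)+1$, the methods of \cite{AnH:14} compute
\begin{align*}
 \text{(R-IPG1)}&& w_k&=\prox_{t_kg_{i_k}}(x_k), &
   z_k&=w_k-t_k\tnabla h_{i_k}(w_k),\\
 \text{(R-IPG2)}&& w_k&=x_k-t_k\tnabla h_{i_k}(x_k), &
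   z_k&=\prox_{t_kg_{i_k}}(w_k),
\end{align*}
followed in both cases by
\begin{equation}\label{e-relax}
  x_{k+1}=\PC\bigl(\rho z_k+(1-\rho)x_k\bigr).
\end{equation}
Thus $x_k\to w_k\to z_k$ consists of a step for $g_{i_k}$ and a step
for $h_{i_k}$, in one order or the other. A cycle begins at every
multiple of $m$. As in the analyses in \cite{AnH:14,Ber:11}, the step
size is constant within each cycle.

\subsection{Convergence Results}

The following is a restatement of Assumptions~1 and~2 in
\cite{AnH:14}. It holds, in particular, if all $g_i$ and $h_i$ are
Lipschitz continuous with constant $c$.

\begin{assumption}\label{assumption}
In every step taken by the method, the subgradient $s$ in
\eqref{e-step} satisfies $\|s\|\le c$. Moreover, if $a=x_k$ begins a
cycle, $1\le j\le m$, and $(x,w,z)=(x_{k+j-1},w_{k+j-1},z_{k+j-1})$,
then for $\phi=g_j$ and for $\phi=h_j$,
\begin{align*}
 \text{\rm(R-IPG1)}\qquad & \phi(a)-\phi(w)\le c\,\|a-w\|,\\
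 \text{\rm(R-IPG2)}\qquad & \phi(a)-\phi(x)\le c\,\|a-x\|
   \quad\text{and}\quad g_j(x)-g_j(z)\le c\,\|x-z\|.
\end{align*}
\end{assumption}

We can now state and prove the estimate for a complete cycle.

\begin{proposition}\label{prop-cycle}
Suppose that R-IPG1 or R-IPG2 is run with $\rho>0$ and that
Assumption~\ref{assumption} holds. If $x_k\in\mathcal C$ begins a
cycle, then for all $y\in\mathcal C$,
\begin{equation}\label{e-cycle}
  \|x_{k+m}-y\|^2\le\|x_k-y\|^2-2\rho t_k\bigl(f(x_k)-f(y)\bigr)
  +\beta\rho^2t_k^2m^2c^2,
\end{equation}
where
\begin{equation}\label{e-beta}
  \beta=4+\frac{4\max\{1-\rho,\,0\}}{\rho m}.
\end{equation}
\end{proposition}
\begin{proof}
Let $t=t_k$ and $L=2tc$. For the $j$th iteration of the cycle, let
$a,x,w,z$ be as in Assumption~\ref{assumption}, and put $r_j=\|x-a\|$
and $d_j=\|z-x\|$. Each step has length at most $tc$, so $d_j\le L$.

Condition \eqref{e-anchor} holds with $r=r_j$ for the step $x\to w$,
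and with $r=r_j+tc$ for the step $w\to z$. Indeed, the assumption and
the triangle inequality give
\begin{align*}
 \text{(R-IPG1)}\qquad &
   \phi(a)-\phi(w)\le c\,(r_j+\|w-x\|)\le c\,(r_j+tc),
   \qquad \phi\in\{g_j,h_j\},\\
 \text{(R-IPG2)}\qquad &
   h_j(a)-h_j(x)\le c\,r_j,\qquad
   g_j(a)-g_j(z)\le c\,(r_j+tc+\|z-w\|).
\end{align*}
When we add the two instances of \eqref{e-one-step}, both sides
telescope:
\begin{equation}\label{e-two-steps}
  \|z-y\|^2-\|x-y\|^2+2t\bigl(f_j(a)-f_j(y)\bigr)
  \le (r_j+L)^2-r_j^2=2Lr_j+L^2 .
\end{equation}
The projection in \eqref{e-relax} is nonexpansive and fixes $y$. Hence,
by the usual identity for the squared norm of an affine combination,
\[
  \|x_{k+j}-y\|^2\le\|\rho z+(1-\rho)x-y\|^2
  =\rho\|z-y\|^2+(1-\rho)\|x-y\|^2+\rho(\rho-1)d_j^2 .
\]
Inserting \eqref{e-two-steps} and summing over $j$ gives
\begin{equation}\label{e-sum}
  \|x_{k+m}-y\|^2-\|x_k-y\|^2+2\rho t\bigl(f(x_k)-f(y)\bigr)
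  \le\rho\sum_{j=1}^m\bigl(2Lr_j+L^2+(\rho-1)d_j^2\bigr).
\end{equation}
The projection also fixes $a$, so $r_{j+1}\le r_j+\rho d_j$, and
therefore $r_j\le(j-1)\rho L$. Since also
$L^2+(\rho-1)d_j^2\le\max\{1,\rho\}L^2$, the right-hand side of
\eqref{e-sum} is at most
\[
  \rho L^2\bigl(\rho m(m-1)+m\max\{1,\rho\}\bigr)=\beta\rho^2t^2m^2c^2 .
  \qedhere
\]
\end{proof}

\begin{remark}
For $\rho=1$ we obtain $\beta=4$, compared with $4+1/m$ in
\cite{AnH:14,Ber:15}. The gain comes from the last line of the proof of
Lemma~\ref{lem-step}. A proximal step evaluates $\phi$ at distance $e$
from its starting point, which costs $2tce$, but the squared distances
return the same amount. The proof in \cite{AnH:14} bounds these two
effects separately.
\end{remark}

Convergence follows by the standard argument of \cite{NeB:01,Ber:11},
which we include for completeness.

\begin{proposition}\label{prop-conv}
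Suppose that R-IPG1 or R-IPG2 is run with $\rho>0$ from any starting
point and that Assumption~\ref{assumption} holds. If $t_k=t$ for all
$k$, then
\begin{equation}\label{e-constant-step}
  \liminf_{k\to\infty}f(x_k)\le f^\star+\frac{\rho t\beta m^2c^2}{2}.
\end{equation}
If $t_k\to0$ and $\sum_kt_k=\infty$, then
$\liminf_{k\to\infty}f(x_k)=f^\star$.
\end{proposition}
\begin{proof}
Note that $x_k\in\mathcal C$ for $k\ge1$. Let $\tau=\lim t_k$ and
$K=\rho\beta m^2c^2/2$, and suppose that
$\liminf f(x_k)>f(y)+K\tau$ for some $y\in\mathcal C$. By
\eqref{e-cycle}, there is an $\epsilon>0$ such that
\[
  \|x_{k+m}-y\|^2\le\|x_k-y\|^2-2\rho\epsilon t_k
\]
for all large multiples $k$ of $m$. This is impossible, because
$\sum_\ell t_{\ell m}=\frac1m\sum_kt_k=\infty$. Taking the infimum over
$y$, we get $f^\star\le\liminf f(x_k)\le f^\star+K\tau$, which proves
both claims.
\end{proof}

\begin{remark}
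The convention that $t_k$ is constant within a cycle is implicit in
\cite{AnH:14}, and it cannot simply be dropped. For
$\mathcal C=[0,1]$, $g_1=g_2=0$, $h_1(x)=x$, and $h_2(x)=-2x$, the step
sizes $3/\ell$ and $1/\ell$ in cycle $\ell$ drive $x_k$ to $0$, the
maximizer of $f$. We also note that the error bound
\eqref{e-constant-step} is printed in \cite{AnH:14} with an equality
sign; the case $g_i=h_i=0$ shows that an inequality is meant.
\end{remark}

\section{Comparison with the Original Constants}
\label{sec-constants}

The convergence proof is now complete. In this section, we verify that
it contains the bounds proved in \cite{AnH:14}, and we examine the
places where the printed statement differs from those bounds.

\subsection{The Constant in the Original Proof}

For $0<\rho<2$, the constants stated in \cite{AnH:14} for R-IPG1 and
R-IPG2 are, respectively,
\[
  \beta_1=4+\frac{1-\rho+\alpha}{\rho m},\qquad
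  \beta_2=4+\frac{4(1-\rho)+\alpha}{\rho m},\qquad
  \alpha=\begin{cases}1/(2-\rho)&\rho\le3/2\\ 4(\rho-1)&\rho>3/2.\end{cases}
\]
Here $\alpha$ is taken from the appendix of \cite{AnH:14}; the
statement of the proposition has $4(1-\rho)$ in the second case. The
estimates in that appendix add up to $\beta_2$ for \emph{both} methods,
since the error terms obtained there for R-IPG1 are
\[
  m\rho t_k^2c^2\alpha+4\rho t_k^2c^2\bigl(\rho m^2+(1-\rho)m\bigr)
  =\beta_2\rho^2t_k^2m^2c^2 .
\]
Our constant \eqref{e-beta} is never larger: the quantity
$\rho m(\beta_2-\beta)$ equals $\alpha$ for $\rho\le1$, it equals
$(3-2\rho)^2/(2-\rho)$ for $1\le\rho\le3/2$, and it vanishes for
$\rho>3/2$.

\subsection{Two Examples}
\label{subsec-examples}

In both examples, $n=1$, $\mathcal C=\reals$, and $t_k=c=1$.

First, let $g_i(x)=h_i(x)=x$. Both methods give $x_{k+m}=x_k-2\rho m$,
and \eqref{e-cycle} is an equality with the constant $4$. Thus
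\eqref{e-beta} is optimal for all $\rho\ge1$ and all $m$. It also
follows that $\alpha=4(1-\rho)$ is a misprint, since it would give
constants below $4$. The same functions show that the condition
$x_k\in\mathcal C$, which is used tacitly in \cite{AnH:14} and matters
only for $k=0$, is needed. If we change $\mathcal C$ to $(-\infty,0]$
and take $m=2$, $\rho=1$, $x_0=4$, and $y=0$, then $x_2=-2$, and
\eqref{e-cycle} would require a constant of at least $5$, whereas
$\beta_1=\beta_2=9/2$.

Second, let $g_i(x)=h_i(x)=|x|$ and run R-IPG1 from $x_0=1$, using the
subgradient $\tnabla h_i(0)=-1$. Then $w_k=0$ and $z_k=x_k=1$ for all
$k$, so $f(x_k)=2m$ while $f^\star=f(0)=0$. Both \eqref{e-cycle}, with
$y=0$, and \eqref{e-constant-step} therefore require a constant of at
least $4/(\rho m)$. For $m=1$, this shows that \eqref{e-beta} is
optimal for R-IPG1 also when $\rho<1$.

\subsection{The Printed Constant for R-IPG1}

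When $\rho<1$, the constant $\beta_1$ is smaller than $\beta_2$, so the
proof in \cite{AnH:14} does not establish it. It is false in general,
but it follows from \eqref{e-sum} as soon as $\rho\ge1/m$. Let
$\rho_0=(9-\sqrt{21})/6\approx0.736$.

\begin{proposition}\label{prop-printed}
For R-IPG1, Propositions~\ref{prop-cycle} and~\ref{prop-conv} remain
true with $\beta_1$ in place of $\beta$ if
$\min\{1/m,\rho_0\}\le\rho<2$. Both become false if $\rho\le5/(8m)$,
and also if $m=1$ and $\rho<\rho_0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-printed}.
\end{proof}

\begin{remark}
We do not decide whether $\beta_1$ is valid when $m\ge2$ and
$5/8<\rho m<1$. In this range, as everywhere else,
Propositions~\ref{prop-cycle} and~\ref{prop-conv} hold with the
constant $\beta\le\beta_2$.
\end{remark}

\section{Conclusions}
\label{sec-conclusions}

We have shown that the convergence theory of R-IPG1 and R-IPG2 under
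cyclic control reduces to a single inequality: every step, explicit or
implicit, contributes an error of at most $(r+tc)^2-r^2$. Because these
errors telescope, the two methods need no separate analysis, and no
cross term between subgradients has to be estimated. The resulting
constant is optimal for $\rho\ge1$. We have not determined the optimal
constant for underrelaxation, except for R-IPG1 with $m=1$.

\appendix
\section{Proof of Proposition~\ref{prop-printed}}
\label{app-printed}

We begin with the negative statements. By the second example in
\S\ref{subsec-examples}, both propositions fail if $\rho m\beta_1<4$.
For $0<\rho<1$ we have $1-\rho+\alpha<3/2$, so
$\rho m\beta_1<4\rho m+3/2$, and this is at most $4$ when
$\rho m\le5/8$. For $m=1$ and $\rho<1$, the condition $\rho\beta_1<4$
reads $\alpha<3(1-\rho)$, which is equivalent to $\rho<\rho_0$.

For the positive statement it suffices to prove \eqref{e-cycle} with
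$\beta_1$, since the proof of Proposition~\ref{prop-conv} does not
depend on the value of the constant. If $\rho\ge1$, then
$\beta\le\beta_2\le\beta_1$. If $\rho_0\le\rho<1$, then
$3(1-\rho)\le\alpha$, and again $\beta\le\beta_1$.

It remains to consider $1/m\le\rho<1$, in which case $m\ge2$. From
$r_1=0$ and $r_{j+1}\le r_j+\rho d_j$ we get
$\sum_jr_j\le\rho\sum_j(m-j)d_j$. If we write $d_j=(1-\epsilon_j)L$
with $0\le\epsilon_j\le1$, the right-hand side of \eqref{e-sum} is
therefore at most
\[
  \rho^2m^2L^2+\rho L^2\sum_{j=1}^m
  \Bigl(2\bigl(1-\rho-\rho(m-j)\bigr)\epsilon_j-(1-\rho)\epsilon_j^2\Bigr).
\]
Let $\theta_j=(j-1)/(m-1)$. Since $\rho\ge(1-\rho)/(m-1)$, we have
$1-\rho-\rho(m-j)\le(1-\rho)\theta_j$, so the $j$th term of the sum is
at most
\[
  (1-\rho)(2\theta_j\epsilon_j-\epsilon_j^2)\le(1-\rho)\theta_j^2 .
\]
Using $\sum_j\theta_j^2=m(2m-1)/(6(m-1))$ and $L=2t_kc$, we obtain
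\eqref{e-cycle} with the constant $4+\gamma/(\rho m)$, where
\[
  \gamma=(1-\rho)\,\frac{4m-2}{3(m-1)}
  =1-\rho+(1-\rho)\,\frac{m+1}{3(m-1)} .
\]
Finally, $1-\rho\le(m-1)/m$, so the last term is at most
$(m+1)/(3m)\le1/2<\alpha$. Hence $4+\gamma/(\rho m)<\beta_1$. \qed

\end{document}
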